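# Tight Lower Bounds for Two-Party Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much two parties must communicate to find a classifier whose error on their combined data is within $\epsilon$ of the best in a class of VC dimension $d$. Each transmitted bit or example costs one unit. Kane, Livni, Moran and Yehudayoff proved a lower bound of $\tilde\Omega(1/\epsilon)$, gave a deterministic protocol of cost $\tilde O_d(\epsilon^{-2+2/(d+1)})$, and asked whether this dependence on $\epsilon$ is tight, even for half-planes. We answer their question. For every class, the deterministic complexity equals the size of the smallest coresets, up to logarithmic factors in size and accuracy. Their exponent is optimal for every $d$, and the exponent for half-planes is $4/3$. We then show that once $d\ge C\log(1/\epsilon)$, even randomized protocols that may output any classifier have worst-case cost $\Omega(d/\epsilon^2)$. In this regime, publishing a random subsample is optimal up to a constant factor.

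## 1 Introduction

Training data is often held by several organizations, whose populations can look very different. They could pool their data, but they would prefer to learn a good classifier while exchanging much less. If some hypothesis in the class fits all of the data, this is possible: distributed boosting reaches error $\epsilon$ after transmitting about $d\log(1/\epsilon)$ examples [BBFM12, DPSV12].

Much less is known when no hypothesis fits. The obvious approach is to publish a random subsample of $O(d/\epsilon^2)$ examples and minimize error on it. Kane, Livni, Moran and Yehudayoff [KLMY19] observed that carefully chosen subsamples reduce the cost to $\tilde O_d(\epsilon^{-2+2/(d+1)})$, and proved a lower bound of $\tilde\Omega(1/\epsilon)$. They left open whether their upper bound has the right dependence on $\epsilon$, and singled out half-planes as an unresolved case.

There is reason to expect that one could do better. A published subsample estimates the error of *every* hypothesis, whereas the parties need only *one* good classifier. They can interact, and their classifier need not belong to the class. These are exactly the freedoms that boosting exploits.

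In this work we show that in three broad settings they do not help:

- **Deterministic protocols, for every class.** Any protocol of cost $T$ yields coresets (weighted subsamples) of size $\tilde O(T)$ and accuracy $\tilde O(\epsilon)$. So exchanging coresets is nearly optimal class by class (Theorem 7).
- **The resulting exponents.** The bound of [KLMY19] is optimal up to logarithmic factors for every $d$. For halfspaces in $\mathbb R^m$ the deterministic complexity is $\tilde\Theta_m(\epsilon^{-2+2/(m+1)})$, which is $\tilde\Theta(\epsilon^{-4/3})$ in the plane (Theorem 8). This resolves their question in the deterministic model in which they posed it.
- **Randomized protocols, in at least logarithmic dimension.** If $d\ge C\log(1/\epsilon)$, the worst-case complexity is $\Theta(d/\epsilon^2)$, with no logarithmic gap. The hard problem is that of competing with the best single binary feature. The lower bound on the number of examples holds even if $2^{\Omega(d)}$ bits may be sent for free (Theorem 9 and Corollary 13).
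- **Randomized proper protocols, in every dimension.** If the output must belong to the class, the exponent $2-2/(d+1)$ is optimal even with randomness (Theorem 14).

### 1.1 Limitations and Open Questions

Our theorems do not determine the complexity of protocols that are both randomized and improper when $d$ is fixed and $\epsilon\to0$. They do constrain it. By Corollary 13, no upper bound of the form $2^{o(d)}\epsilon^{-2+c}$ with $c>0$ can hold for all classes.

Like [KLMY19], we require the output to be determined by the transcript and any public coins. Our bounds for fixed $d$ are tight only up to logarithmic factors, and we have not optimized the constant $C$. It would be interesting to locate the dimension at which random subsampling becomes optimal.

### 1.2 Related Work

The communication cost of distributed classification was studied by Balcan, Blum, Fine and Mansour [BBFM12] and by Daumé, Phillips, Saha and Venkatasubramanian [DPSV12]. We use the model of [KLMY19], whose Theorems 3 and 4 are the bounds quoted above. Braverman, Kol, Moran and Saxena [BKMS19] treat halfspaces in the realizable case. If the parties settle for a constant multiple of the optimal error, polylogarithmic dependence on $1/\epsilon$ is possible [BBFM12, CBC16]. Filmus, Mehalel and Moran [FMM22] match the optimal error at a cost that scales with the number of mistakes of the best hypothesis. We ask for additive error $\epsilon$ and make no promise about the optimum.

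The closest precedent for our deterministic results is the work of Huang and Yi [HY14]. They use discrepancy to bound the communication needed to *compute* an $\epsilon$-approximation of distributed data. We show that producing a single classifier is already as hard as describing such an approximation. Our argument combines the fooling set method [Yao79] with Beck's partial coloring method [Bec81].

Our randomized lower bound hides one informative coordinate among many, as in work on communication-limited estimation [Sha14, BGMNW16]. Its chain of nearby diagonal inputs comes from lower bounds for $\ell_\infty$ distance [SS02, BJKS04]. Those results count bits. In our problem a single example carries $2^d$ bits and says something about every coordinate, so we must separate what examples reveal from what the *choice* of examples reveals. We also use the sample compression argument of Littlestone and Warmuth [LW86]. Our bound for proper protocols is a reduction from set disjointness, as are the $\tilde\Omega(1/\epsilon)$ bounds of [KLMY19].

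## 2 Preliminaries

Let $\mathcal X$ be a domain and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a hypothesis class. An *example* is a pair $(x,y)\in\mathcal X\times\{\pm1\}$, and a *sample* is a finite sequence of examples. Alice holds a sample $S_a$, Bob holds a sample $S_b$, and $S$ is their concatenation. We write $L_S(f)$ for the fraction of examples in $S$ that $f:\mathcal X\to\{\pm1\}$ misclassifies.

**Definition 1 (Protocols).** In a *deterministic protocol*, the transcript so far determines either who speaks next or a final output $f:\mathcal X\to\{\pm1\}$. A message is a bit or an example from the speaker's own sample, and is a function of that sample and the transcript. The *cost* is the maximum number of messages. A *randomized protocol* is a distribution over deterministic protocols. A protocol is *proper* if its output always lies in $\mathcal H$.

**Definition 2 (Agnostic Learning).** A protocol *$\epsilon$-learns* $\mathcal H$ if on every input its output satisfies
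$$L_S(f)\le\min_{h\in\mathcal H}L_S(h)+\epsilon .$$
A randomized protocol must satisfy this with probability at least $2/3$. We write $\mathrm{Det}_{\mathcal H}(\epsilon)$ for the least $T$ such that, for every pair of sample sizes, some deterministic protocol of cost at most $T$ $\epsilon$-learns $\mathcal H$ on samples of those sizes. We define $\mathrm{Rand}_{\mathcal H}(\epsilon)$ in the same way for randomized protocols.

**Remark 3.** We let the protocol know the sample sizes. This only strengthens our lower bounds, and it removes the additive $O(\log|S|)$ term that [KLMY19] pay to exchange the sizes.

As in ordinary communication complexity, the following holds by induction on the length of the transcript.

**Observation 4.** For a deterministic protocol, the set of inputs $(S_a,S_b)$ that produce a given transcript is a product set.

**Definition 5 (Coresets).** Let $P$ be a finitely supported distribution on $\mathcal X$. An *$\epsilon$-coreset* of $P$ is a distribution $Q$, supported within the support of $P$, such that $|\mathbb E_Ph-\mathbb E_Qh|\le\epsilon$ for all $h\in\mathcal H$. We write $\mathrm{Core}_{\mathcal H}(\epsilon)$ for the least $k$ such that every $P$ has an $\epsilon$-coreset with at most $k$ support points.

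If $\mathcal H$ has VC dimension $d\ge1$, then every $P$ has an $\epsilon$-coreset that is uniform on a list of $O(d/\epsilon^2)$ points. Indeed, an i.i.d. list of this length works with probability at least $2/3$ [LLS01]. Applying this to the losses of the hypotheses gives $\mathrm{Rand}_{\mathcal H}(\epsilon)=O(d/\epsilon^2)$.

## 3 Deterministic Protocols and Coresets

### 3.1 From Protocols to Partial Colorings

Suppose Alice and Bob hold the same points with opposite labels. Then every classifier has error $1/2$, and there is nothing to learn. A short protocol must treat many such inputs identically. Crossing two of them gives a pair of inputs with opposite signals on which the protocol outputs the same classifier. This can be correct only if the class is nearly unable to detect the signal.

For points $x_1,\dots,x_n$, a vector $\chi\in\mathbb R^n$ and a classifier $g$, write $\langle\chi,g\rangle=\sum_i\chi_ig(x_i)$. Let $n_0(T)$ be the least positive integer such that
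$$(T+2)\ln(2n+2)<n/8\quad\text{for all }n\ge n_0(T).$$
Then $n_0(T)=O((T+2)\log(T+2))$.

**Lemma 6.** *Let $T=\mathrm{Det}_{\mathcal H}(\epsilon)$ and $n\ge n_0(T)$. For any $x_1,\dots,x_n\in\mathcal X$, not necessarily distinct, there is a vector $\chi\in\{-1,0,1\}^n$ such that:*

1. *at least $n/4$ entries of $\chi$ are nonzero,*
2. *$\sum_i\chi_i=0$, and*
3. *$|\langle\chi,h\rangle|\le2\epsilon n$ for every $h\in\mathcal H$.*

*Proof.* Fix a protocol of cost at most $T$ for two samples of size $n$. For $\sigma\in\{\pm1\}^n$, let $S(\sigma)=((x_i,\sigma_i))_{i\le n}$, and let $f_\sigma$ be the output on input $(S(\sigma),S(-\sigma))$. Classify each $\sigma$ by three things: the transcript on this input, the number $\sum_i\sigma_i$, and the number $\langle\sigma,f_\sigma\rangle$.

Each message has at most $2n+2$ possible values, and each of the two numbers has at most $n+1$. So there are at most $(2n+2)^{T+2}<e^{n/8}$ classes, and some class has more than $2^ne^{-n/8}$ members. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ vectors. Hence this class contains two vectors $\sigma,\sigma'$ at distance greater than $n/4$.

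Let $\chi=(\sigma-\sigma')/2$ and $f=f_\sigma=f_{\sigma'}$. The first two conclusions are immediate, and also $\langle\chi,f\rangle=0$.

By Observation 4, the protocol outputs $f$ on the inputs $(S(\sigma),S(-\sigma'))$ and $(S(\sigma'),S(-\sigma))$ as well. On these inputs a classifier $g$ has error
$$\frac12-\frac{\langle\chi,g\rangle}{2n}\qquad\text{and}\qquad\frac12+\frac{\langle\chi,g\rangle}{2n},$$
respectively. So $f$ has error $1/2$ on both. By correctness, every $h\in\mathcal H$ has error at least $1/2-\epsilon$ on both, which is the third conclusion. ∎

### 3.2 A Characterization for Every Class

Lemma 6 lets us thin a list of equally weighted points: we delete the points colored $-1$ and double the weight of those colored $+1$. Algorithm 1 repeats this update for as long as it applies.

> **Algorithm 1: ColorAndThin**
>
> **Input:** A list of $n_1$ points, an accuracy $\epsilon$, and $T=\mathrm{Det}_{\mathcal H}(\epsilon)$.
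>
> 1. Give every entry of the list weight $1/n_1$.
> 2. While some weight $q$ is shared by at least $n_0(T)$ entries:
>    - Apply Lemma 6 to all entries of weight $q$, obtaining $\chi$.
>    - Multiply the weight of the $i$-th of these entries by $1+\chi_i$.
>    - Delete entries of weight zero.
>
> **Output:** The weighted list.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have VC dimension $1\le d<\infty$, let $0<\epsilon\le1/2$, and let $\lambda=\log_2(2d/\epsilon)$. Then*
$$\mathrm{Det}_{\mathcal H}(9\epsilon)\le C\lambda\,\mathrm{Core}_{\mathcal H}(\epsilon)
\qquad\text{and}\qquad
\mathrm{Core}_{\mathcal H}(C\lambda\epsilon)\le C\lambda^2\big(\mathrm{Det}_{\mathcal H}(\epsilon)+1\big).$$

The first inequality is the protocol of [KLMY19], with weights. For the second, we charge the error of each update in Algorithm 1 to the increase of a bounded potential.

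*Proof.* Let $k=\mathrm{Core}_{\mathcal H}(\epsilon)$, so that $k=O(d/\epsilon^2)$. Split $S$ into four parts according to owner and label. For each nonempty part, the owner takes an $\epsilon$-coreset with at most $k$ points and scales it by the fraction of $S$ in that part. She rounds each weight down to a multiple of $\epsilon/k$, and sends the examples with their weights. This costs $O(k\lambda)$.

The weighted examples estimate every $L_S(h)$ with error at most $\epsilon/2$ from the coresets and at most $4\epsilon$ from rounding. A minimizer of the estimate therefore has excess error at most $9\epsilon$. This proves the first inequality. Applied with $\epsilon/9$, it also shows that $T=\mathrm{Det}_{\mathcal H}(\epsilon)$ satisfies $\log(T+2)=O(\lambda)$.

For the second inequality, fix $P$. Take a uniform $\epsilon$-coreset on a list of $n_1=O(d/\epsilon^2)$ points, and run Algorithm 1. Each update deletes an entry, so the algorithm halts. Since $\sum_i\chi_i=0$, the total weight remains $1$. Every weight has the form $2^j/n_1$ with $0\le j\le\log_2n_1$. So the output has at most $n_0(T)(1+\log_2n_1)=O(\lambda^2(T+1))$ entries.

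It remains to bound the error. Writing $q_i$ for the current weights, let
$$\Phi=\sum_iq_i\log_2(n_1q_i),$$
which always lies in $[0,\log_2n_1]$. Consider an update on $n$ entries of weight $q$. It changes the weighted mean of each $h\in\mathcal H$ by at most $2\epsilon nq$. It also moves total weight at least $nq/4$ from entries of weight $q$ to entries of weight $2q$, so it increases $\Phi$ by at least $nq/4$. Hence all updates together change each mean by at most $8\epsilon\log_2n_1$. The output is an $O(\lambda\epsilon)$-coreset of $P$. ∎

### 3.3 Halfspaces and the Optimal Exponent

We use two results from discrepancy theory. Fix $m\ge2$ and let $\kappa=\frac12-\frac1{2m}$. The *halfspace discrepancy* of a finite set in $\mathbb R^m$ is the minimum, over its $\pm1$ colorings, of the largest absolute color sum in a closed halfspace.

- The maximum halfspace discrepancy of an $n$-point set is $\Theta_m(n^\kappa)$. The lower bound is due to Alexander [Ale90] and the upper bound to Matoušek [Mat95].
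- Halfspaces in $\mathbb R^m$ have $\epsilon$-coresets of size $O_m(\epsilon^{-2m/(m+1)})$ [MWW93, Mat95].

Let $\mathcal L_m$ be the class of *lower halfspaces*. Its members label $x$ by $+1$ exactly when $x_m\le a_1x_1+\dots+a_{m-1}x_{m-1}+b$.

**Theorem 8.** *Fix $m\ge2$, and let $\mathcal H$ be either $\mathcal L_m$ or the class of all halfspaces in $\mathbb R^m$. As $\epsilon\to0$,*
$$\Omega_m\!\left(\frac{\epsilon^{-2+2/(m+1)}}{\log(1/\epsilon)}\right)\le\mathrm{Det}_{\mathcal H}(\epsilon)\le O_m\!\left(\epsilon^{-2+2/(m+1)}\log(1/\epsilon)\right).$$
*Moreover, $\mathcal L_m$ has VC dimension at most $m$.*

*Proof.* The upper bound follows from Theorem 7 and the coreset bound above. A protocol for all halfspaces also learns $\mathcal L_m$, so it suffices to prove the lower bound for $\mathcal L_m$.

Let $\mathrm{disc}(n)$ be the maximum, over sets of at most $n$ points, of $\min_\chi\max_{h\in\mathcal L_m}|\langle\chi,h\rangle|$, where $\chi$ ranges over $\pm1$ colorings. On a finite set, every halfspace agrees with $h$ or $-h$ for some $h\in\mathcal L_m$, and the constant $+1$ agrees with a member of $\mathcal L_m$. So $\mathrm{disc}$ is within a factor of two of the maximum halfspace discrepancy. Thus $c_1n^\kappa\le\mathrm{disc}(n)\le c_2n^\kappa$ for positive constants depending on $m$.

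Let $T=\mathrm{Det}_{\mathcal L_m}(\epsilon)$. Given $n$ points, apply Lemma 6 repeatedly to the points not yet colored, until fewer than $n_0(T)$ remain. Color the remaining points optimally. Each application leaves at most three quarters of its points uncolored, so
$$\mathrm{disc}(n)\le\sum_{j\ge0}2\epsilon(3/4)^jn+\mathrm{disc}(n_0(T))\le8\epsilon n+c_2\,n_0(T)^\kappa .$$
Choose $n=\lfloor(c_1/(16\epsilon))^{1/(1-\kappa)}\rfloor$. Then $8\epsilon n\le c_1n^\kappa/2$, and so $n_0(T)=\Omega_m(n)$. This gives $T=\Omega_m(n/\log n)$, which is the claimed bound because $1/(1-\kappa)=2-2/(m+1)$.

Finally, take any points $x^1,\dots,x^{m+1}$. Their projections onto the first $m-1$ coordinates have an affine dependence $c\neq0$, which has entries of both signs. Therefore
$$\sum_jc_j\big(a_1x^j_1+\dots+a_{m-1}x^j_{m-1}+b-x^j_m\big)$$
does not depend on $(a,b)$. After negating $c$ if necessary, it is nonnegative. A hypothesis that labeled $x^j$ by $+1$ exactly when $c_j<0$ would make it negative. So the points are not shattered. ∎

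Taking $m=d$ shows that the exponent $2-2/(d+1)$ is optimal for every $d\ge2$. For $d=1$ it is matched by the lower bound of [KLMY19]. Half-planes have VC dimension $3$, so the general bound gives exponent $3/2$, while their true exponent is $4/3$.

## 4 Randomized Protocols

The argument of Section 3 resembles the lower bound for testing equality, and does not apply once the parties can hash. In this section we give two arguments that do. Section 4.1 treats arbitrary outputs in at least logarithmic dimension, and Section 4.2 treats proper outputs in every dimension.

### 4.1 Unrestricted Outputs and the Optimality of Subsampling

Let $\mathcal X=\{\pm1\}^N$, and let $\mathcal F_N$ consist of the $N$ hypotheses $h_i(x)=x_i$. Its VC dimension is at most $\log_2N$.

**Theorem 9.** *Let $N$ be larger than a suitable absolute constant, and let $N^{-1/50}\le\epsilon\le1/32$. Any randomized protocol of cost at most $N^{1/20}$ that $\epsilon$-learns $\mathcal F_N$ on two samples of size $\lceil N^{1/8}\rceil$ must, in some execution, transmit more than*
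$$10^{-6}\cdot\frac{\ln N}{\epsilon^2}$$
*examples.*

The proof has three steps. We give Alice positive examples and Bob negative examples, drawn from product distributions that differ in one hidden coordinate. We first show that any successful output, proper or not, singles out this coordinate. We then show that when no coordinate is hidden, the parties' choices of what to send carry almost no information about a typical coordinate. Finally, we transfer this conclusion to the case in which the coordinate is hidden. The only evidence left is the content of the transmitted examples, and each contributes $O(\epsilon^2)$ of the roughly $\ln N$ nats required.

#### 4.1.1 The Hard Distribution

Set
$$n=\lceil N^{1/8}\rceil,\qquad K=\lfloor N^{1/20}\rfloor,\qquad\Delta=16\epsilon,\qquad T=\left\lfloor\frac{\ln N}{600\Delta^2}\right\rfloor,$$
and let $G=\{0,\Delta/n,2\Delta/n,\dots,\Delta\}$. Note that $\Delta\le1/2$. Let $\nu_s$ be the distribution on $\{\pm1\}$ with mean $s$. All asymptotics in Section 4.1 are as $N\to\infty$, uniformly in the allowed values of $\epsilon$.

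Alice's points are the rows of a matrix $A\in\{\pm1\}^{n\times N}$, and all have label $+1$. Bob's points are the rows of a matrix $B$ of the same shape, and all have label $-1$.

- In the *null experiment* $P_0$, we draw $\theta$ uniformly from $G^N$. Given $\theta$, all entries are independent, and those in column $j$ of either matrix have law $\nu_{\theta_j}$.
- For $i\in[N]$ and $s,t\in G$, the experiment $P_i^{s,t}$ is the same, except that entries in column $i$ have law $\nu_s$ in $A$ and law $\nu_t$ in $B$.

Thus $P_i^{s,s}$ is $P_0$ conditioned on $\theta_i=s$. The hard distribution draws $i$ uniformly and then runs $P_i^{\Delta,0}$. The parties are not told $i$ or $\theta$.

Fix a deterministic protocol that sends at most $K$ messages, at most $T$ of which are examples. We put it in a convenient form. Pad it with bits to exactly $K$ messages. Let each example be accompanied by the first index at which it occurs in the sender's sample. The *control word* $M$ lists, for each message, the speaker and the bit or index sent. It lies in the set $\mathcal W$ of such words with at most $T$ indices, and
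$$\ln|\mathcal W|\le K\ln(2n+4).$$

Each $w\in\mathcal W$ names at most $T$ rows of each matrix. Extend these, by a fixed rule depending only on $w$, to sets $I_w,J_w\subseteq[n]$ of size exactly $T$. At the end of the protocol, let the parties publish all the rows $A_{I_M}$ and $B_{J_M}$. The *extended transcript* is
$$\Pi=(M,A_{I_M},B_{J_M}).$$
It determines the output $f$. It is itself the transcript of a deterministic protocol, so each event $\{\Pi=\pi\}$ has the form $\{A\in\mathcal A_\pi,\ B\in\mathcal B_\pi\}$.

Our parameters satisfy
$$\ln|\mathcal W|=o(n\epsilon^2),\qquad n\epsilon^2\to\infty,\qquad T=o(n\epsilon).\tag{1}$$

#### 4.1.2 Successful Classifiers Identify the Hidden Coordinate

Define the *slope* of $f$ in coordinate $i$ by
$$\partial_i=\tfrac12\,\mathbb E\big[f(x^{i\to1})-f(x^{i\to-1})\big].$$
Here $x^{i\to\pm1}$ has coordinate $i$ set to $\pm1$, and the other coordinates are drawn independently from $\nu_{\theta_j}$. The slope is a function of $(\theta_{-i},\Pi)$. Let $\mathcal E_i$ be the event that $\partial_i\ge1/4$.

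**Lemma 10.** *At most $21$ of the events $\mathcal E_i$ can occur simultaneously. Moreover, under $P_i^{\Delta,0}$, the probability that the output has excess error at most $\epsilon$ while $\mathcal E_i$ fails is $o(1)$.*

*Proof.* Under the product distribution with means $\theta$, the functions $(x_i-\theta_i)/\sqrt{1-\theta_i^2}$ are orthonormal. The coefficient of $f$ on the $i$-th one is $\sqrt{1-\theta_i^2}\,\partial_i$. Bessel's inequality gives $\frac34\sum_i\partial_i^2\le1$, which proves the first claim.

For a classifier $g$, let $\mathrm{gap}(g)$ be its mean on the rows of $A$ minus its mean on the rows of $B$. Then $L_S(g)=\frac12-\frac14\mathrm{gap}(g)$. Condition on $\theta$, and let $\overline{\mathrm{gap}}(g)$ be the corresponding difference of population means under $P_i^{\Delta,0}$. We have $\overline{\mathrm{gap}}(h_i)=\Delta$ and $\overline{\mathrm{gap}}(f)=\Delta\partial_i$.

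For each fixed $w\in\mathcal W$, let $f_w$ be the output determined by $(w,A_{I_w},B_{J_w})$, or a constant if this is not a valid extended transcript. It is independent of the other $2(n-T)$ rows. The $2T$ rows on which it depends contribute at most $4T/n\le2\epsilon$ to $|\mathrm{gap}(f_w)-\overline{\mathrm{gap}}(f_w)|$. By Hoeffding's inequality, the other rows contribute more than $2\epsilon$ with probability at most $2e^{-n\epsilon^2}$. The same reasoning applies to $h_i$.

By a union bound and (1), with probability $1-o(1)$ both $h_i$ and $f=f_M$ have empirical gap within $4\epsilon$ of their population gap. If in addition $L_S(f)\le L_S(h_i)+\epsilon$, then
$$\Delta\partial_i\ge\mathrm{gap}(f)-4\epsilon\ge\mathrm{gap}(h_i)-8\epsilon\ge\Delta-12\epsilon=\Delta/4 .$$
So $\mathcal E_i$ occurs. ∎

#### 4.1.3 Most Coordinates Are Ignored

Let $V$ be the list of the $2T$ published rows and $U$ the list of the $2(n-T)$ unpublished rows. In both lists, Alice's rows come first and each party's rows appear in their original order. Write $V_i$ and $U_i$ for the $i$-th columns. Selecting rows can bias these columns, but the total bias is limited by the length of the control word.

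Let $\tau=10n/\sqrt N$, and write $d_{\mathrm{TV}}$ for total variation distance.

**Lemma 11.** *At least $0.98N$ indices $i$ satisfy all of the following.*

1. *Under $P_i^{\Delta,\Delta}$, the law of $V_i$ is within total variation distance $\tau$ of $\nu_\Delta^{\otimes2T}$.*
2. *For every $s\in G$, under $P_i^{s,s}$,*
$$\mathbb E\Big[d_{\mathrm{TV}}\big(\mathrm{Law}(U_i\mid\theta_{-i},\Pi),\ \nu_s^{\otimes2(n-T)}\big)\Big]\le\tau .$$
3. *$P_i^{\Delta,\Delta}(\mathcal E_i)\le2100(n+1)/N$.*

*Proof.* Work under $P_0$ and condition on $\theta$. Let $\nu_\theta$ denote the law of a list of independent rows with mean vector $\theta$. A value $(w,v,u)$ of $(M,V,U)$ determines both matrices, and their probability does not depend on the order of the rows. Hence
$$\Pr[(M,V,U)=(w,v,u)\mid\theta]\le\nu_\theta(v)\,\nu_\theta(u).$$
So the relative entropy of $(M,V,U)$ with respect to $\mathrm{Unif}(\mathcal W)\otimes\nu_\theta\otimes\nu_\theta$ is at most $\ln|\mathcal W|$.

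Apply the chain rule in the order $V,M,U$, and drop the nonnegative term for $M$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applying this across columns and averaging over $\theta$, we obtain $\sum_ik_i\le\ln|\mathcal W|\le n$, where
$$k_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_i\mid\theta)\,\big\|\,\nu_{\theta_i}^{\otimes2T}\big)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_i\mid\theta,\Pi)\,\big\|\,\nu_{\theta_i}^{\otimes2(n-T)}\big).$$

Lemma 10 also gives $\sum_iP_0(\mathcal E_i)\le21$. By Markov's inequality, at least $0.98N$ indices satisfy both $k_i\le100n/N$ and $P_0(\mathcal E_i)\le2100/N$. Fix such an index.

Conditioning on $\theta_i=s$ increases the expectation of a nonnegative variable by a factor of at most $n+1$. This gives the third conclusion. It also bounds both terms of $k_i$, after conditioning, by $200n^2/N=2\tau^2$. Pinsker's and Jensen's inequalities then bound both expected total variation distances by $\tau$. This is the second conclusion. The first follows by averaging over $\theta_{-i}$, since total variation distance is convex. ∎

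#### 4.1.4 From the Null Experiment to the Hidden Coordinate

We cannot pass directly from $P_i^{\Delta,\Delta}$ to $P_i^{\Delta,0}$. Since $n\Delta^2\to\infty$, the two laws of Bob's input are nearly singular. We instead move in small steps along the diagonal $s=t$, where Lemma 11 applies, and then use the product structure of transcripts to leave the diagonal.

**Lemma 12.** *If $i$ satisfies the conclusions of Lemma 11, then $P_i^{\Delta,0}(\mathcal E_i)\le0.05$.*

*Proof.* We drop the subscript $i$ from $P_i^{s,t}$. Let $\omega=(\theta_{-i},\pi)$ range over the possible values of $(\theta_{-i},\Pi)$. Every input has positive probability in every experiment, so the set of possible values does not depend on $s,t$.

*Step 1: Factoring out the published entries.* Let $a_1,\dots,a_T$ and $b_1,\dots,b_T$ be Alice's and Bob's published entries in column $i$. These are determined by $\omega$. Define
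$$\ell^A_\omega(s)=\prod_{r=1}^T(1+sa_r),\qquad\ell^B_\omega(t)=\prod_{r=1}^T(1+tb_r).$$
Define positive functions $\alpha_\omega$ and $\beta_\omega$ by
$$P^{s,t}(A\in\mathcal A_\pi\mid\theta_{-i})=\ell^A_\omega(s)\,\alpha_\omega(s),\qquad P^{s,t}(B\in\mathcal B_\pi\mid\theta_{-i})=\ell^B_\omega(t)\,\beta_\omega(t).$$
Since $A$ and $B$ are independent given $\theta_{-i}$,
$$P^{s,t}(\omega)=|G|^{-(N-1)}\,\ell^A_\omega(s)\,\ell^B_\omega(t)\,\alpha_\omega(s)\,\beta_\omega(t).\tag{2}$$

*Step 2: One step along the diagonal.* Fix $s\in G\setminus\{0\}$ and let $s^-=s-\Delta/n$. Let $J$ be the set of Bob's published rows under $\omega$. Changing the measure on column $i$ of $B$ gives
$$\frac{\beta_\omega(s^-)}{\beta_\omega(s)}=\mathbb E_{P^{s,s}}\left[\prod_{r\notin J}\frac{1+s^-B_{ri}}{1+sB_{ri}}\ \middle|\ \omega\right].$$
The product is a function of $U_i$. It lies between $0$ and $(1+2\Delta/n)^n\le e$, and it has mean $1$ if the entries of $U_i$ are independent with law $\nu_s$. Therefore the ratio differs from $1$ by at most $e$ times the total variation distance in the second conclusion of Lemma 11. The same holds for $\alpha_\omega(s^-)/\alpha_\omega(s)$.

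Call $\omega$ *bad at $s$* if either ratio is less than $1-\frac1{100n}$. By Markov's inequality,
$$P^{s,s}(\omega\text{ is bad at }s)\le300n\tau.\tag{3}$$

*Step 3: Chaining the steps.* Let
$$\Lambda=\exp(12T\Delta^2+10)\le e^{10}N^{1/50}.$$
Let $\mathcal T$ be the event that $\ell^A_\omega(s)$ and $\ell^B_\omega(s)$ lie in $[1/\Lambda,\Lambda]$ for all $s\in G$. Let $\mathcal G$ be the event that $\omega$ is not bad at any $s$.

Suppose $\omega\in\mathcal T\setminus\mathcal G$, and let $s$ be the largest point at which it is bad. Multiplying the ratios at the grid points above $s$ shows that $\alpha_\omega(s)\ge0.99\,\alpha_\omega(\Delta)$ and $\beta_\omega(s)\ge0.99\,\beta_\omega(\Delta)$. By (2), $P^{\Delta,\Delta}(\omega)\le2\Lambda^4P^{s,s}(\omega)$. Summing over $\omega$ and over the $n$ choices of $s$, and using (3),
$$P^{\Delta,\Delta}(\mathcal T\setminus\mathcal G)\le600\Lambda^4n^2\tau.\tag{4}$$

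*Step 4: Leaving the diagonal.* Let $Z(\omega)=\mathbf 1_{\mathcal T}(\omega)/\ell^B_\omega(\Delta)$. This is a function of $V_i$ with values in $[0,\Lambda]$. For $\omega\in\mathcal G$ we have $\beta_\omega(0)\ge0.99\,\beta_\omega(\Delta)$. Since $\ell^B_\omega(0)=1$, equation (2) gives
$$P^{\Delta,0}(\omega)\ge0.99\,Z(\omega)\,P^{\Delta,\Delta}(\omega)\qquad\text{for all }\omega\in\mathcal G.\tag{5}$$

We next show that $Z$ has mean close to $1$. Suppose first that $V_i$ has law exactly $\nu_\Delta^{\otimes2T}$. Then $\mathbb EZ$ is the probability of $\mathcal T$ when all entries are independent, the $a_r$ have law $\nu_\Delta$, and the $b_r$ have law $\nu_0$. In that case, Chebyshev's inequality shows that with probability at least $0.995$, both $|\sum_ra_r|$ and $|\sum_rb_r|$ are at most $T\Delta+20\sqrt T$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we then have, for every $s\in G$,
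$$|\ln\ell^A_\omega(s)|,\ |\ln\ell^B_\omega(s)|\le2T\Delta^2+20\Delta\sqrt T\le12T\Delta^2+10 .$$
So $\mathcal T$ occurs. By the first conclusion of Lemma 11, the actual mean satisfies
$$\mathbb E_{P^{\Delta,\Delta}}Z\ge0.995-\Lambda\tau .$$

Now sum (5) over $\omega\in\mathcal G\setminus\mathcal E_i$. Using (4) and the third conclusion of Lemma 11,
$$P^{\Delta,0}(\text{not }\mathcal E_i)\ge0.99\left(0.995-\Lambda\tau-600\Lambda^5n^2\tau-\frac{2100\Lambda(n+1)}N\right).$$
Each subtracted term is $O(\Lambda^5n^3/\sqrt N)=O(N^{1/10+3/8-1/2})=o(1)$. So the right side is at least $0.95$ for large $N$. ∎

*Proof of Theorem 9.* Suppose a randomized protocol violates the theorem. Since $600\Delta^2<10^6\epsilon^2$, it always sends at most $T$ examples and at most $K$ messages. Fix its coins so that the resulting deterministic protocol succeeds with probability at least $2/3$ on the hard distribution.

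By Lemmas 10, 11 and 12, for at least $0.98N$ indices $i$ this protocol succeeds under $P_i^{\Delta,0}$ with probability at most $0.05+o(1)$. Its overall success probability is therefore at most $0.07+o(1)$, a contradiction. ∎

**Corollary 13.** *There is an absolute constant $C$ such that, for all $0<\epsilon\le1/32$ and all integers $d\ge C\log_2(1/\epsilon)$, the maximum of $\mathrm{Rand}_{\mathcal H}(\epsilon)$ over classes of VC dimension at most $d$ is $\Theta(d/\epsilon^2)$.*

*Proof.* The upper bound is random subsampling. For the lower bound, take $\mathcal F_N$ with $N=2^d$. If $C$ is large enough, Theorem 9 applies, and every protocol has cost at least $\min\{N^{1/20},\,10^{-6}\epsilon^{-2}\ln N\}$. Since $\epsilon^{-2}\le N^{1/25}$, this is $\Omega(d/\epsilon^2)$. ∎

Theorem 9 places no restriction on the output, so it also applies to every class containing $\mathcal F_N$. In particular, the randomized complexity of learning decision stumps on $N$ binary features is $\Theta(\epsilon^{-2}\log N)$ throughout the range of the theorem.

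### 4.2 Proper Outputs in Every Dimension

Finally, we show that for proper protocols, randomness does not improve the exponent of [KLMY19] at any fixed $d$. Their protocol is proper, so the following bound is tight up to logarithmic factors.

We use the lower bound for set disjointness [KS92, Raz92]. If Alice holds $u\in\{0,1\}^n$ and Bob holds $v\in\{0,1\}^n$, then deciding whether $u_j=v_j=1$ for some $j$, with error probability at most $1/3$, requires $\Omega(n)$ bits even with public randomness.

**Theorem 14.** *For every $d\ge1$ there is a class of VC dimension at most $d$ such that, as $\epsilon\to0$, every randomized proper protocol that $\epsilon$-learns it has cost*
$$\Omega_d\!\left(\frac{\epsilon^{-2+2/(d+1)}}{\log(1/\epsilon)}\right).$$
*This holds for samples of size polynomial in $1/\epsilon$.*

We use a class whose incidence matrix has no small singular values. This lets each party adjust the error of every hypothesis separately.

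*Proof.* Let $\mathcal X$ be the disjoint union, over primes $p$, of the $d$-dimensional projective spaces over $\mathbb F_p$. For each hyperplane in each space, include the hypothesis that is $+1$ on that hyperplane and $-1$ elsewhere.

A shattered set lies within one hyperplane. Its points are linearly independent, because each one lies outside a hyperplane containing all the others. So the VC dimension is at most $d$.

Fix $p$. The corresponding space has $n=(p^{d+1}-1)/(p-1)$ points and $n$ hyperplanes, and $p^d\le n\le2p^d$. Let $R$ be its hyperplane-by-point incidence matrix. A hyperplane has $(p^d-1)/(p-1)$ points, and two distinct hyperplanes share $(p^{d-1}-1)/(p-1)$. Hence $RR^\top$ is $p^{d-1}I$ plus a nonnegative multiple of the all-ones matrix. Every singular value of $R$ is therefore at least $p^{(d-1)/2}$.

Let $\eta=p^{(d-1)/2}/n$. By Bertrand's postulate, we can choose $p=\Theta_d(\epsilon^{-2/(d+1)})$ with $\eta\ge8\epsilon$. Then $n=\Theta_d(\epsilon^{-2d/(d+1)})$.

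Let $u\in\{0,1\}^n$ be indexed by the hyperplanes of this space, and set $u_h=0$ for all other hypotheses. Define $z=\eta R^{-1}u$. Then
$$\|z\|_1\le\sqrt n\,\|z\|_2\le\eta n/p^{(d-1)/2}=1.$$
Form a distribution over examples by placing mass $|z(x)|$ on $(x,\mathrm{sign}\,z(x))$, and splitting any remaining mass equally between the two labels of one fixed point of the space. Under this distribution, hypothesis $h$ has error
$$\frac12-\frac12\sum_xz(x)h(x)=c_u-\eta u_h,$$
where $c_u$ does not depend on $h$. The distribution has at most $2n$ atoms. So it is within total variation distance $\epsilon/2$ of the empirical distribution of some sample $S_u$ of size $\lceil2n/\epsilon\rceil$.

Given a disjointness instance $(u,v)$, the parties run the learning protocol on $(S_u,S_v)$. Every hypothesis $h$ has error within $\epsilon/2$ of
$$\tfrac12(c_u+c_v)-\tfrac\eta2(u_h+v_h).$$
Suppose that $u$ and $v$ intersect. Then any $h$ with $u_h+v_h\le1$ has excess error at least $\eta/2-\epsilon>\epsilon$. So a successful proper protocol outputs an $h$ with $u_h=v_h=1$. The parties check this condition with two more bits, and report an intersection exactly when it holds.

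This decides disjointness with error probability at most $1/3$. Each message of the learning protocol can be encoded with $O(\log n)$ bits, so its cost is $\Omega(n/\log n)$. ∎
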